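# Scalar-on-Tensor Regression with Any Fixed Fraction of Myopic Outliers: Minimax Exponent and Asymptotic Normality under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust scalar-on-tensor (RSoT) estimator is known to be consistent and asymptotically normal when the dimension is fixed and the data contain no outliers. This paper obtains both properties, for a new estimator, when any fixed fraction $q<1$ of the responses are outliers that may depend on the input. We assume additive noise and Gaussian inputs with known covariance. The outlier mechanism is arbitrary, except that it sees the input through a Gaussian channel whose signal-to-noise ratio is at most a known number $r$. Let $s$ be the signal-to-noise ratio of the clean regression, $D$ the number of CP parameters, and $N$ the sample size. For Gaussian noise, $0<q<1$ and $r<s$, we prove that the minimax error is $(D/N)^{\gamma/2}$ up to logarithmic factors, where $\gamma=\gamma(r,s)\in(0,1]$ is explicit. For $r\ge s$, no polynomial rate is possible. In fixed dimension, the estimator attaining this rate is asymptotically normal after studentization at smooth points of the low-rank set.

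**Keywords:** Robust estimator, Scalar-on-tensor regression, Input-dependent outliers, Minimax rate, Hermite functions.

## 1 Introduction

Images and multichannel profiles are often used to predict a single number, such as the lifetime of a machine or a clinical score. Low-rank tensor regression makes this possible with moderate sample sizes (Zhou et al., 2013). In practice, some responses come from another mechanism, such as a second failure mode, and that mechanism is usually related to the input. The resulting bias does not disappear as more data are collected.

Several authors have limited this bias through robust losses. Konyar et al. (2025) proposed RSoT, which maximizes an L$q$-likelihood under a CP rank constraint. They proved consistency and asymptotic normality in fixed dimension, and noted that these results do not establish robustness. Hammouda et al. (2024) gave non-asymptotic bounds for the underlying Welsch loss under adversarial outliers. Song et al. (2026) analyzed nonconvex losses for tensors of low tubal rank.

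Whether the bias can be removed depends on what the outliers know about the input. When outliers are added to the response independently of the input, d'Orsi et al. (2021) obtained parametric rates and Xie et al. (2025) constructed confidence intervals. Bordes et al. (2013) proved asymptotic normality in a mixture of two regressions with one known component. The closest work is that of Diakonikolas et al. (2026), who let the outlier law depend on the input without restriction. For standard Gaussian inputs in $\mathbb R^p$, unit Gaussian noise and small $q$, they showed that the minimax rate is

$$\sqrt{p/N}+q\big/\sqrt{\log(Nq^2/p+e)} .$$

For fixed $q$, this decreases only logarithmically.

This paper determines what happens between no dependence and unrestricted dependence. We let an outlier be an arbitrary random function of a noisy copy of the input. Following the coding literature, we call such outliers *myopic* (Sarwate, 2010; Dey et al., 2019). Suppose that the inputs are Gaussian with known covariance, the noise is Gaussian, and the copy has a known signal-to-noise ratio below that of the clean response. We then prove three results for every fixed outlier fraction in $(0,1)$:

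1. The coefficient tensor can be estimated at a polynomial rate, in growing dimension and without uniqueness of its CP decomposition.
2. In fixed dimension, the estimator is asymptotically normal at smooth points of the low-rank set, with an estimable covariance.
3. The exponent of the rate is optimal, and the condition on the signal-to-noise ratios is necessary for any polynomial rate.

The first two results extend to a class of asymmetric and heavy-tailed noise laws. To our knowledge, the best earlier guarantee covering all myopic outliers is the logarithmic rate above, which was proved for a larger class of outliers and small $q$.

Section 2 sets the notation, and Section 3 reviews RSoT. Section 4 introduces the model and the estimator. Section 5 states the results, Section 6 discusses their scope, and Section 7 concludes. Proofs are in the Supplementary Materials, which follow the references.

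## 2 Tensor Notation and Hermite Functions

Calligraphic letters denote tensors in $\mathbb R^{I_1\times\cdots\times I_m}$, where each $I_d\ge2$. A tensor has CP rank at most $R$ if it is a sum of $R$ outer products of vectors. Put $p=\prod_dI_d$. We assume $R\le p/\max_dI_d$, since no tensor has larger rank. We write

$$D=R\sum_{d=1}^mI_d,\qquad \varepsilon=\sqrt{D/N},\qquad \ell=\log(N/D).$$

The input satisfies $vec(\mathcal X)\sim N(0,\Sigma)$, with $\Sigma$ known and nonsingular. Set $x=\Sigma^{-1/2}vec(\mathcal X)$ and $\theta=\Sigma^{1/2}vec(\mathcal B)$. Then $x\sim N(0,I_p)$ and $\langle\mathcal X,\mathcal B\rangle=\langle x,\theta\rangle$. Euclidean error in $\theta$ is root mean square prediction error, and it is the Frobenius error in $\mathcal B$ when $\Sigma=I_p$. Let $\mathbb M_R$ be the closure of the set of $\theta$ arising from tensors of rank at most $R$, and let $\mathbb S_R$ be its set of unit vectors.

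We write $\varphi$ for the standard normal density and $h_j$ for its orthonormal Hermite polynomials. The functions $H_j(z)=h_j(z)e^{-z^2/4}$ form an orthogonal basis of $L^2(\mathbb R)$, with $\|H_j\|_2^2=\sqrt{2\pi}$. They satisfy Cramér's bound $|H_j|\le1.09$ and

$$zH_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1},\qquad 2H_j'=\sqrt j\,H_{j-1}-\sqrt{j+1}\,H_{j+1}. \tag{1}$$

## 3 Review of Robust Scalar-on-Tensor Regression

With Gaussian noise and no intercept, RSoT maximizes $\sum_i\exp\{-\alpha(y_i-\langle x_i,\theta\rangle)^2/2\}$ under the rank constraint. Theorems 1 and 2 of Konyar et al. (2025) give its consistency and its root-$N$ normal limit on clean data.

These conclusions fail under very simple contamination. Let the noise be $N(0,\sigma^2)$, let $\theta_0\ne0$, and replace a fraction $q>0$ of the responses by independent $N(0,\sigma^2)$ variables. The population criterion is

$$(1-q)\{1+\alpha\sigma^2+\alpha\|\theta-\theta_0\|^2\}^{-1/2}+q\{1+\alpha\sigma^2+\alpha\|\theta\|^2\}^{-1/2}.$$

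Along $\theta=\tau\theta_0$, its derivative at $\tau=1$ is negative. A slightly shrunken tensor of the same rank therefore does better than a whole neighborhood of $\theta_0$. By the uniform law of large numbers, RSoT is inconsistent for every fixed $\alpha>0$. Extending the two theorems to such data requires a different estimator.

## 4 Scalar-on-Tensor Regression with Myopic Outliers

We observe $N=2n$ independent copies of $(x,y)$. Independently of $x$, an observation is an inlier with probability $1-q$ and an outlier with probability $q$:

$$\text{inlier: } y=\langle x,\theta_0\rangle+e,\qquad\qquad \text{outlier: } y\sim Q(w,\cdot),\quad w=rx+\xi. \tag{2}$$

Here $\theta_0\in\mathbb M_R$, and $x$, $e$ and $\xi\sim N(0,I_p)$ are independent. The Markov kernel $Q$ is arbitrary and unknown, and $w$ is not observed. Any intercept is absorbed in $e$.

The model grows with $r$, because the kernel can add further noise to $w$. At $r=0$, the outliers have an arbitrary law that is free of the input. Unrestricted dependence corresponds formally to $r=\infty$.

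**Assumption 1.** There are constants $\bar q<1$, $c_0\in(0,1]$, $\sigma>0$ and $0\le r<s\le S$ such that $q\le\bar q$, $s\le\|\theta_0\|/\sigma\le S$, the noise has a density, and

$$|E\exp(\mathrm ite)|\ge c_0\exp(-\sigma^2t^2/2)\quad\text{for all }t\in\mathbb R.$$

For Gaussian noise with variance $\sigma^2$, the last condition holds with $c_0=1$, and $s$ bounds the signal-to-noise ratio from below. As an example, Simulation I of Konyar et al. (2025) creates outliers by adding $N(\nu,\sigma_2^2)$ errors to clean responses. This outlier law has the form (2) with $r=\|\theta_0\|/\sqrt{\sigma^2+\sigma_2^2}<\|\theta_0\|/\sigma$.

### 4.1 Robust Estimation via Stein's Identity

For a unit vector $u$, a frequency $t$ and a smooth function $\psi$, write $z=\langle x,u\rangle$ and

$$U(\theta)=\{x\psi(z)-u\psi'(z)-\mathrm it\theta\,\psi(z)\}\exp(\mathrm ity). \tag{3}$$

If $\psi$ and $\psi'$ have polynomial growth, Gaussian integration by parts shows that $U(\theta_0)$ has mean zero on the inliers, whatever the noise law. This use of integration by parts goes back to Brillinger (1983) and Stoker (1986). We choose $\psi$ so that the mean is also nearly zero on every myopic outlier. Let

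$$\kappa=\sqrt{1+2r^2},\qquad \psi_j(z)=\kappa^{1/4}H_j(\sqrt\kappa z)e^{z^2/4}.$$

The $\psi_j$ form an orthonormal basis of $L^2(\varphi)$. We take $\psi=\psi_k$, with the degree $k$ and a finite frequency grid $\mathbb T$ specified in Section 4.2.

Let $\mathbb P_1$ and $\mathbb P_2$ denote averages over the two halves of the sample, and put $M_b(u,t)=\mathbb P_b[\psi(\langle x,u\rangle)\exp(\mathrm ity)]$ for $b=1,2$. First, choose $(\hat u,\hat t)$ to maximize $t|M_1(u,t)|$ over $\mathbb S_R\times\mathbb T$. Next, with $z=\langle x,\hat u\rangle$ and $\hat M=M_2(\hat u,\hat t)$, set

$$\check\theta=\operatorname{Re}\frac{\mathbb P_2[\{x\psi(z)-\hat u\psi'(z)\}\exp(\mathrm i\hat ty)]}{\mathrm i\hat t\hat M}, \tag{4}$$

with $\check\theta=0$ if $\hat M=0$. Finally, as in Plan et al. (2017), project: let $\hat\theta$ be a nearest point of $\mathbb M_R$ to $\check\theta$. The estimated tensor is given by $vec(\hat{\mathcal B})=\Sigma^{-1/2}\hat\theta$. For inference we use

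$$\hat\Omega=n^{-1}\mathbb P_2[\zeta\zeta^\top],\qquad \zeta=\operatorname{Re}\{U(\check\theta)/(\mathrm i\hat t\hat M)\},$$

where $U$ is evaluated at $(\hat u,\hat t)$.

### 4.2 Selection of Tuning Parameters

For $a\ge r$, define

$$\lambda_a=\left(\frac{1+2a^2-\kappa}{1+2a^2+\kappa}\right)^{1/2}.$$

This is increasing in $a$, and $\lambda_r^2=(\kappa-1)/(\kappa+1)$. Let $k$ be the smallest odd positive integer with $k^2\lambda_r^k\le\varepsilon$, and let $\mathbb T=\{j/k:\ j=k,\dots,k^2\}$.

If $r=0$, then $k=1$, $\psi(z)=z$ and $\mathbb T=\{1\}$. If $r>0$, then $k\asymp\ell$ and $\lambda_r^k\asymp\varepsilon/k^2$ as $N/D\to\infty$. The procedure uses $\Sigma$, $R$ and $r$. It does not use $q$, $Q$, $s$, $\sigma$ or the noise law.

## 5 Theoretical Analysis Under Gaussian Design

Below, $c$ and $C$ are positive constants that depend only on $m$, the constants in Assumption 1, and a confidence level $\delta$ when one appears. The variables $Z$ and $Z'$ are independent standard normals.

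We first describe how much of $\psi_j$ survives a Gaussian channel with signal-to-noise ratio $a$. The case $a=r$ is the classical diagonalization of a Gaussian kernel (Zhu et al., 1998).

**Lemma 1.** *Let $F_{a,j}(y)=E[\psi_j(Z)\varphi(y-aZ)]$. For $a\ge r$ with $a>0$,*

$$F_{a,j}(y)=A_a\lambda_a^jH_j(b_ay)e^{-d_ay^2},\qquad d_a=\frac{a^2-r^2}{(1+2a^2)^2-\kappa^2}, \tag{5}$$

*where $A_a,b_a>0$ are continuous in $a$ and do not depend on $j$. If $r>0$, then $\|F_{r,j}\|_1\le C(j+1)^{1/4}\lambda_r^j$, and there are functions $\omega_j$ with*

$$\psi_j(z)=E\,\omega_j(rz+Z'),\qquad \|\psi_j\|_\infty\le\|\omega_j\|_\infty\le C\lambda_r^{-j}. \tag{6}$$

Thus the outliers contribute about $\lambda_r^k$ to the averages in (4), while the inliers contribute about $\lambda_s^k$. Balancing the former against the sampling error gives the exponent

$$\gamma=1-\frac{\log\lambda_s}{\log\lambda_r}=1-\frac{\log\dfrac{1+2s^2+\kappa}{1+2s^2-\kappa}}{\log\dfrac{\kappa+1}{\kappa-1}}\quad(0<r<s),\qquad \gamma=1\quad(r=0). \tag{7}$$

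**Theorem 1.** *Suppose that model (2) and Assumption 1 hold, and let $\delta\in(0,1)$. If $N\ge CD$, then for every kernel $Q$, with probability at least $1-\delta$,*

$$\|\hat\theta-\theta_0\|\le C\,\ell^6\,(D/N)^{\gamma/2}.$$

*When $r=0$, the factor $\ell^6$ can be omitted. In particular, $\hat\theta$ is consistent whenever $N/D\to\infty$.*

Call $\theta_0$ a *smooth point* if $\mathbb M_R$ is a $C^2$ manifold near $\theta_0$. Since $\mathbb M_R$ is the closure of the image of a polynomial map, this holds for almost all factor matrices.

**Theorem 2.** *Suppose that model (2) and Assumption 1 hold. Fix the dimensions and the data distribution, and let $N\to\infty$. Then*

$$\hat\Omega^{-1/2}(\check\theta-\theta_0)\xrightarrow{d}N(0,I_p).$$

*If $\theta_0$ is a smooth point and the columns of $\mathbf T$ are an orthonormal basis of the tangent space there, then*

$$(\mathbf T^\top\hat\Omega\,\mathbf T)^{-1/2}\,\mathbf T^\top(\hat\theta-\theta_0)\xrightarrow{d}N(0,I),$$

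*and the normal component of $\hat\theta-\theta_0$ is $O_P(\|\hat\theta-\theta_0\|^2)$. When $r=0$, both $N\hat\Omega$ and its inverse are $O_P(1)$.*

Next, we show that neither the exponent nor the condition $r<s$ can be improved.

**Theorem 3.** *Fix $q\in(0,1)$, $\sigma,s>0$ and $r\ge0$ with $r\ne s$, and let $N\ge3D$. In model (2) with $e\sim N(0,\sigma^2)$, every estimator $\tilde\theta$ satisfies*

$$\sup_{\theta_0\in\mathbb M_R,\ \|\theta_0\|=s\sigma}\ \sup_Q\ P\big(\|\tilde\theta-\theta_0\|\ge c\rho\big)\ge\frac13,\qquad 
\rho=\begin{cases}(D/N)^{1/2},&r=0,\\ \ell^{-1}(D/N)^{\gamma/2},&0<r<s,\\ \ell^{-1/2},&r>s,\end{cases}$$

*where $c>0$ depends only on $m,q,\sigma,s,r$.*

The model grows with $r$, and $\gamma\to0$ as $r\uparrow s$. Hence no polynomial rate is possible at $r=s$ either. As an example of the polynomial regime, $r=1$ and $s=2$ give $\gamma/2\approx0.352$. The exponent is the same for every fixed $q\in(0,1)$.

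Two consequences follow. The first concerns non-Gaussian responses, and the second shows that the precision of RSoT on clean data can be retained.

**Corollary 1.** *In model (2), let $q\le\bar q<1$, and let $\|\theta_0\|$ stay in a compact subset of $(0,\infty)$. Suppose that the noise has a density and $|E\exp(\mathrm ite)|\ge c_1\exp(-c_2|t|)$ for all $t$ and fixed $c_1,c_2>0$. Then for every finite $r$ and every $\iota>0$,*

$$\|\hat\theta-\theta_0\|=O_P\{(D/N)^{1/2-\iota}\}\quad\text{as }N/D\to\infty,$$

*and the conclusions of Theorem 2 hold in fixed dimension.*

This covers Laplace, logistic, Student and Cauchy noise. After taking logarithms, it also covers gamma and Weibull regression with a log link.

**Corollary 2.** *Let $\tilde\theta$ be any estimator. Put $\theta^*=\tilde\theta$ if $\hat t|\hat M|\,\|\tilde\theta-\hat\theta\|\le\ell^4\varepsilon$, and $\theta^*=\hat\theta$ otherwise. Then Theorem 1 holds for $\theta^*$ with the bound $C\ell^7(D/N)^{\gamma/2}$. In the setting of Theorem 2, if $\tilde\theta-\theta_0=O_P(N^{-1/2})$, then $P(\theta^*=\tilde\theta)\to1$.*

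Taking $\tilde\theta$ to be RSoT gives an estimator that has the limit law of Konyar et al. (2025) on clean data and the optimal exponent under myopic contamination.

## 6 Discussion

Testing at high frequencies to separate a Gaussian component from contamination is familiar from the estimation of null distributions (Cai and Jin, 2010). Balancing two exponential decays is familiar from deconvolution (Butucea and Tsybakov, 2008). What makes the present problem exactly solvable is that the same basis $\psi_j$ has the explicit image (5) under both channels. A single basis function gives the estimator, and a truncated expansion gives the least favorable outliers.

Our design assumption is stronger than that of Konyar et al. (2025). It can be relaxed when $x$ has a known density that is at least $1/L$ times the standard Gaussian density. Rejection sampling then yields about $N/L$ observations from model (2).

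There are three further limitations. A valid value of $r$ must be supplied. The search for $\hat u$ and the rank projection are nonconvex problems, and we make no claim about their running time. Finally, Poisson and binary responses are not covered.

## 7 Conclusion

Under a known Gaussian design with additive noise, consistent and asymptotically normal tensor regression is possible with any fixed fraction of sufficiently myopic outliers. For Gaussian noise, polynomial rates exist exactly when $r<s$, and (7) is the optimal exponent. The exact logarithmic factor and adaptation to $r$ remain open.

# Supplementary Materials

## S1 Proof of Lemma 1

Put $v=2/(\kappa+1)$ and $V=1+a^2v$. The function $\psi_j(z)\varphi(z)$ equals $\kappa^{1/4}\sqrt v\,h_j(\sqrt\kappa z)$ times the $N(0,v)$ density. If $z\sim N(0,v)$ and $y=az+Z'$, then $y\sim N(0,V)$ and $z\mid y\sim N(avy/V,v/V)$. Since $1-\kappa v/V=\lambda_a^2$,

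$$E[\exp(\tau\sqrt\kappa z-\tau^2/2)\mid y]=\exp(\tau\sqrt\kappa\,avy/V-\lambda_a^2\tau^2/2).$$

Comparing powers of $\tau$ in the Hermite generating function gives $E[h_j(\sqrt\kappa z)\mid y]=\lambda_a^jh_j(b_ay)$, where $b_a=\sqrt\kappa\,av/(V\lambda_a)$. This proves (5) with $A_a=\kappa^{1/4}\sqrt{v/(2\pi V)}$ and $d_a=1/(2V)-b_a^2/4$. Substituting $\kappa^2=1+2r^2$ gives the stated form of $d_a$.

Let $r>0$, so that $d_r=0$. Cauchy–Schwarz with weight $j+1+z^2$, together with (1), gives $\|H_j\|_1\le C(j+1)^{1/4}$. This proves the $L^1$ bound.

The $F_{r,j}$ are orthogonal in $L^2(\mathbb R)$, and $\|F_{r,j}\|_2^2$ is a constant multiple of $\lambda_r^{2j}$. Put $\omega_j=F_{r,j}/\|F_{r,j}\|_2^2$. Then

$$E[\psi_l(Z)\,\omega_j(rZ+Z')]=\int F_{r,l}\,\omega_j=\mathbf 1\{l=j\}.$$

Completeness of the $\psi_l$ and continuity give the identity in (6). Cramér's bound gives the inequality. ∎

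We record one more consequence. By (1) and (5), for $a\in[s,S]$ with $s>r$, there is a centered Gaussian density $g$, not depending on $a$ or $j$, such that

$$|F_{a,j}'(y)|\le C\sqrt{j+1}\,\lambda_a^j\,g(y). \tag{8}$$

## S2 A Uniform Deviation Bound

The next lemma is standard in kind. Its entropy bound follows the sampling argument of Dudley (1978); see Zhang and Kileel (2023) for related bounds.

**Lemma 2.** *Let $f_v(x,y)$, $v\in\mathbb S_{2R}$, be complex functions that are continuous in $v$. Suppose that for all integers $l\ge2$,*

$$E|f_v|^l\le l!\,A^lK^{l-2},\qquad E|f_v-f_{v'}|^l\le l!\,(A\|v-v'\|)^lK^{l-2}.$$

*Then for $b\in\{1,2\}$ and $\tau>0$, with probability at least $1-e^{-\tau}$,*

$$\sup_v|(\mathbb P_b-E)f_v|\le CA\left\{\sqrt{(D+\tau)/n}+K(D+\tau)/n\right\}.$$

*Proof.* Take $J$ points of $\mathbb S_{2R}$ at mutual distances greater than $\eta\in(0,1]$. After a small perturbation, we may assume that they come from tensors of rank at most $2R$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. Hence some $L=\max\{2D,\lceil2\pi\eta^{-1}\log J\rceil\}$ hyperplanes give all $J$ points distinct strict sign patterns.

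Each of these linear forms is a polynomial of degree $m$ in the $2D$ factor entries. Warren (1968) shows that $L\ge P$ polynomials of degree at most $m$ in $P$ variables have at most $(4emL/P)^P$ strict sign patterns. Thus $J\le(2emL/D)^{2D}$, which implies $\log J\le CD\log(2/\eta)$.

Now take $2^{-j}$-nets for $j\ge0$, and link each net point to a nearest point of the preceding net. Apply Bernstein's inequality to the initial net and to every link at level $j$, with deviation parameter $C(j+1)D+\tau$. A union bound and summation over $j$ finish the proof. ∎

## S3 Proof of Theorem 1

We take $N/D$ large throughout. Put $\Delta=k^{-1/4}\lambda_s^k$. Let $K=\lambda_r^{-k}$ if $r>0$, and $K=1$ if $r=0$. The choice of $k$ and (7) give

$$K\le Ck^2/\varepsilon,\qquad \Delta\ge ck^{-9/4}\varepsilon^{1-\gamma},\qquad k^5\varepsilon/\Delta\to0\ \text{ as }N/D\to\infty. \tag{9}$$

Write $M(u,t)=EM_1(u,t)$. Let $E_{\rm in}$ and $E_{\rm out}$ denote expectations for inliers and outliers.

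**Step 1: moments.** By (1), $z\psi_k$ and $\psi_k'$ are linear combinations of $\psi_{k-1}$ and $\psi_{k+1}$ with coefficients $O(\sqrt k)$. Consequently, each of

$$\psi(Z),\qquad Z'\psi(Z),\qquad k^{-1/2}Z'\psi'(Z),\qquad k^{-1/2}\{Z\psi(Z)-\psi'(Z)\} \tag{10}$$

has $l$th absolute moment at most $l!\,C^lK^{l-2}$ for $l\ge2$. For $r>0$, this follows from $E\psi_j(Z)^2=1$ and (6). For $r=0$, the four variables are $Z$, $ZZ'$, $Z'$ and $Z^2-1$, which are sub-exponential.

For $v\in\mathbb R^p$, let $v_\perp$ be its component orthogonal to $u$. Write $Z=\langle x,u\rangle$ and $\langle x,v_\perp\rangle=\|v_\perp\|Z'$. Then

$$\langle U(\theta_0),v\rangle=\exp(\mathrm ity)\big[\|v_\perp\|Z'\psi(Z)+\langle u,v\rangle\{Z\psi(Z)-\psi'(Z)\}-\mathrm it\langle\theta_0,v\rangle\psi(Z)\big]. \tag{11}$$

**Step 2: the outliers.** Let $r>0$. For an outlier, $y$ and $x$ are independent given $w$. Also, the pair $(Z,\langle w,u\rangle)$ is independent of $(x_\perp,w_\perp)$. Hence, for $Y=1$ or $Y=Z'$,

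$$|E_{\rm out}[Y\psi_j(Z)\exp(\mathrm ity)]|\le E|Y|\cdot E\big|E[\psi_j(Z)\mid\langle w,u\rangle]\big|\le\|F_{r,j}\|_1.$$

By Lemma 1, (11) and $t\le k$, for every unit $u$ and every $t\in\mathbb T$,

$$t\,|E_{\rm out}[\psi(Z)\exp(\mathrm ity)]|+\|E_{\rm out}U(\theta_0)\|\le Ck^{5/4}\lambda_r^k\le Ck^{-3/4}\varepsilon. \tag{12}$$

If $r=0$, the left side is zero, because $y$ is independent of $x$ and $Z$, $ZZ'$, $Z^2-1$ are centered. Since $E_{\rm in}U(\theta_0)=0$, the same bounds hold for $\|EU(\theta_0)\|$.

**Step 3: the inliers.** Put $a=\|\theta_0\|/\sigma$ and $u_0=\theta_0/\|\theta_0\|\in\mathbb S_R$. We claim that

$$\max_{t\in\mathbb T}\ t|M(u_0,t)|\ge c\Delta. \tag{13}$$

The Fourier transform of $F_{a,k}$ is $\hat F_{a,k}(\tau)=e^{-\tau^2/2}E[\psi(Z)e^{\mathrm i\tau aZ}]$. Let $G(\tau)=\tau|\hat F_{a,k}(\tau)|$ for $\tau\ge0$. Assumption 1 gives

$$t\,|E_{\rm in}[\psi(\langle x,u_0\rangle)\exp(\mathrm ity)]|\ge c_0G(\sigma t)/\sigma .$$

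By (9), (12) and $q\le\bar q$, it suffices to show that $\max_{t\in\mathbb T}G(\sigma t)\ge c\Delta$. For $r=0$, this follows from $G(\sigma)=a\sigma^2e^{-\sigma^2(1+a^2)/2}$.

Let $r>0$. Since $k$ is odd and $h_{2j}(0)^2=\binom{2j}j4^{-j}$, we have $|H_k'(0)|=\sqrt k\,|h_{k-1}(0)|\ge ck^{1/4}$. Fourier inversion and (5) give

$$\int_0^\infty G\ge\pi|F_{a,k}'(0)|\ge ck^{1/4}\lambda_a^k.$$

We discard the two ends of this integral. Since $G(\tau)\le\tau e^{-\tau^2/2}$, the part beyond $T=C\sqrt k$ is at most $\lambda_r^k$. For $\tau\le\sigma$,

$$|\hat F_{a,k}(\tau)|\le e^{a^2\tau^2/(2r^2)}|\hat F_{r,k}(a\tau/r)|\le Ck^{1/4}\lambda_r^k.$$

Both parts are negligible, because $\lambda_r<\lambda_s\le\lambda_a$. Hence $G(\tau)\ge ck^{-1/4}\lambda_a^k$ for some $\tau\in[\sigma,T]$.

By (8), $G$ has Lipschitz constant at most $\int|yF_{a,k}'(y)|\,dy\le C\sqrt k\lambda_a^k$. The grid $\sigma\mathbb T$ spans $[\sigma,\sigma k]\supset[\sigma,T]$ with spacing $\sigma/k$. Moving to the grid therefore loses at most $Ck^{-1/2}\lambda_a^k$. This proves (13).

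**Step 4: the denominator.** Fix $t$, and let $f_u=\psi(\langle x,u\rangle)\exp(\mathrm ity)$. Integrating along a shortest great-circle arc and using Minkowski's inequality gives

$$\|f_u-f_{u'}\|_{L^l}\le(\pi/2)\|u-u'\|\,\|Z'\psi'(Z)\|_{L^l}.$$

By (10), Lemma 2 applies with $A=C\sqrt k$. Take $\tau=\log(4k^2/\delta)$, so that $D+\tau\le CDk$, and take a union bound over $t\in\mathbb T$ and $b=1,2$. With probability at least $1-\delta/2$,

$$\max_b\sup_{u\in\mathbb S_R,\ t\in\mathbb T}t|M_b(u,t)-M(u,t)|\le Ck^5\varepsilon.$$

On this event, (9), (13) and the definition of $(\hat u,\hat t)$ give

$$\hat t|M(\hat u,\hat t)|\ge c\Delta,\qquad \hat t|\hat M|\ge c\Delta. \tag{14}$$

**Step 5: the numerator.** Condition on the first half of the sample. By (10) and (11), Lemma 2 applies to $f_v=\langle U(\theta_0),v\rangle$ with $A=Ck$. Together with (12), this shows that with probability at least $1-\delta/2$,

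$$\sup_{v\in\mathbb S_{2R}}|\langle\mathbb P_2U(\theta_0),v\rangle|\le Ck(\varepsilon+K\varepsilon^2)+C\varepsilon\le Ck^3\varepsilon.$$

By (4), $\check\theta-\theta_0=\operatorname{Re}\{\mathbb P_2U(\theta_0)/(\mathrm i\hat t\hat M)\}$. The projection satisfies $\|\hat\theta-\theta_0\|^2\le2\langle\check\theta-\theta_0,\hat\theta-\theta_0\rangle$, and $\hat\theta-\theta_0\in\mathbb M_{2R}$. Therefore

$$\|\hat\theta-\theta_0\|\le\frac{Ck^3\varepsilon}{\hat t|\hat M|}\le\frac{Ck^3\varepsilon}{\Delta}\le Ck^6\varepsilon^\gamma. \tag{15}$$

Finally, $k\le C\ell$, and $k=1$ when $r=0$. ∎

## S4 Proof of Theorem 2

Constants may now depend on the dimensions and the noise law. Condition on the first half of the sample, and write $t=\hat t$, $M=M(\hat u,\hat t)$ and $U=U(\theta_0)$. By Step 4, $t|M|\ge c\Delta$ with probability tending to one. All bounds below are uniform on that event. Define

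$$a_N=\sqrt n\,t|M|,\qquad \eta=\operatorname{Re}\{U|M|/(\mathrm iM)\},\qquad \Gamma=E\eta\eta^\top.$$

By (9), $a_N\ge N^c$ for large $N$. By (11) and Step 2, $E\|U\|^2\le Ck^2$ and $\sqrt n\,\|EU\|\to0$. Since $E\psi(Z)^2=1$, we also have $M/\hat M=1+O_P(k/a_N)$. Hence

$$a_N(\check\theta-\theta_0)=\sqrt n\,(\mathbb P_2-E)\eta+o_P(1)=O_P(k). \tag{16}$$

**Nondegeneracy.** On an inlier, $\langle\eta,v\rangle=\operatorname{Re}\{A(x)\exp(\mathrm ite)\}$, where $|A(x)|$ is the modulus of the bracket in (11). Integration by parts gives $E(Z\psi-\psi')^2=E\psi^2+E\psi'^2\ge1$, so $E|A|^2\ge\|v\|^2$. Thus

$$v^\top\Gamma v\ge\tfrac12(1-q)\{1-|E\exp(2\mathrm ite)|\}\|v\|^2\ge c\|v\|^2.$$

The last step uses $t\ge1$ and the fact that $e$ has a density.

**Tails.** We construct an event $\mathcal E$ such that, for large $N$,

$$E\|U\|^4\mathbf 1_{\mathcal E}\le N^{1-c},\qquad E\|U\|^2\mathbf 1_{\mathcal E^c}\le N^{-c}. \tag{17}$$

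For $r=0$, take the whole space. For $r>0$, we have $\log(1/\lambda_r)=\operatorname{artanh}(1/\kappa)>1/\kappa$. Choose $\iota>0$ with $(1+2\iota)/\kappa<\log(1/\lambda_r)$, and set

$$\mathcal E=\{Z^2\le4(1+2\iota)k/\kappa\}.$$

On $\mathcal E$, Cramér's bound and $\lambda_r^{-k}\le Ck^2\sqrt N$ give $|\psi_j(Z)|\le Ce^{Z^2/4}\le N^{1/2-c}$.

Iterating (1) gives $EZ^{2l}\psi_j(Z)^2\le\{4(j+l)/\kappa\}^l$. For $j\le k+1$ and $l=\lfloor\iota k\rfloor-1$, Markov's inequality then yields

$$E\psi_j(Z)^2\mathbf 1_{\mathcal E^c}\le\left(\frac{1+\iota}{1+2\iota}\right)^l\le N^{-c}.$$

Now $\|U\|\le Ck(1+\|x_\perp\|)\sum_{|j-k|\le1}|\psi_j(Z)|$, and $x_\perp$ is independent of $Z$. Since $k\le C\log N$, (17) follows after decreasing $c$.

**The limit.** The bounds (17) imply Lindeberg's condition and $\mathbb P_2\eta\eta^\top-\Gamma=o_P(1)$. In particular, $\Gamma^{-1/2}\sqrt n(\mathbb P_2-E)\eta$ converges to $N(0,I_p)$.

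By (16) and the bound on $M/\hat M$,

$$\mathbb P_2\big\|t|M|\zeta-\eta\big\|^2=O_P(k^4/a_N^2).$$

Since $\mathbb P_2\|\eta\|^2=O_P(k^2)$, it follows that $a_N^2\hat\Omega-\Gamma=o_P(1)$. Together with $\Gamma\succeq cI$ and (16), this proves the first limit.

At a smooth point, projection onto a $C^2$ manifold gives

$$\hat\theta-\theta_0=\mathbf T\mathbf T^\top(\check\theta-\theta_0)+O_P(\|\check\theta-\theta_0\|^2).$$

After multiplication by $a_N$, the remainder is $O_P(k^2/a_N)=o_P(1)$. Applying the same central limit argument to $\mathbf T^\top\eta$ proves the second limit. The bound on the normal component holds for any nearby point of a $C^2$ manifold. When $r=0$, we have $a_N\asymp\sqrt N$ and $cI\preceq\Gamma\preceq CI$, which proves the last claim. ∎

## S5 Proof of Theorem 3

Rescale so that $\sigma=1$. We use the following consequence of Theorem 2.5 of Tsybakov (2009). Suppose that $J\ge2$, that $\theta^{(0)},\dots,\theta^{(J)}$ are at mutual distances at least $2\varrho$, and that the laws of one observation satisfy $N\,\mathrm{KL}(P_l,P_0)\le0.01\log J$ for all $l$. Then, under some $P_l$, any given estimator errs by at least $\varrho$ with probability at least $1/3$.

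**The hypotheses.** Tensors supported on $R$ fixed fibers of the longest mode have rank at most $R$. Hence $\mathbb M_R$ contains a linear space of dimension $R\max_dI_d\ge\max(2,D/m)$. In this space, choose a unit vector $u$ and unit vectors $v_1,\dots,v_J\perp u$ at mutual distances at least $1/2$, with $J\ge2$ and $\log J\ge cD$. For an angle $\beta\in(0,1]$, put

$$u_l(\tau)=u\cos\tau+v_l\sin\tau,\qquad \theta^{(0)}=su,\qquad \theta^{(l)}=s\,u_l(\beta).$$

These parameters have norm $s$ and mutual distances at least $c\beta$. It remains to choose $\beta\ge c\rho$ and kernels $Q_l$ for which $\mathrm{KL}(P_l,P_0)$ is at most a sufficiently small multiple of $\varepsilon^2$. Write $f_l(y\mid x)=\varphi(y-\langle x,\theta^{(l)}\rangle)$, and let $c_*$ be a small constant.

**Case $r=0$.** Use the same outlier law under all hypotheses. By convexity, $\mathrm{KL}(P_l,P_0)\le s^2\beta^2/2$. Take $\beta=c_*\varepsilon$.

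**Case $0<r<s$.** In this proof, let $k$ be the smallest positive integer with $\lambda_r^k\le\varepsilon$. Put $z=\langle x,u_l(\tau)\rangle$ and $z'=\langle x,u_l'(\tau)\rangle$, which are independent standard normals for each $\tau$. Then

$$f_l-f_0=-s\int_0^\beta z'\varphi'(y-sz)\,d\tau,\qquad \varphi'(y-sz)=\sum_{j\ge0}\psi_j(z)F_{s,j}'(y),$$

where the series converges in $L^2(\varphi)$ for every $y$. The outliers will nearly cancel its first $k$ terms.

Let $[\cdot]_T$ denote clipping to $[-T,T]$, with $T=C\sqrt k$, and define

$$\Lambda_l(w,y)=-s\int_0^\beta\big[\langle w,u_l'(\tau)\rangle/r\big]_T\sum_{j<k}\omega_j(\langle w,u_l(\tau)\rangle)F_{s,j}'(y)\,d\tau.$$

This function integrates to zero in $y$. By (6), (8) and $\lambda_s>\lambda_r$,

$$|\Lambda_l(w,y)|\le C\beta k(\lambda_s/\lambda_r)^kg(y).$$

Choose $\beta=c_*(\lambda_r/\lambda_s)^k/k$. For small $c_*$,

$$Q_0(w,dy)=g(y)\,dy,\qquad Q_l(w,dy)=\Big\{g(y)-\frac{1-q}q\Lambda_l(w,y)\Big\}dy$$

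are Markov kernels. The resulting conditional densities $p_l(y\mid x)$ satisfy $p_0\ge qg$.

Put $\chi(z')=E[z'+Z/r]_T$, where the expectation is over an independent $Z$. The components of $\xi$ along $u_l(\tau)$ and $u_l'(\tau)$ are independent, so (6) gives

$$p_l-p_0=-(1-q)s\int_0^\beta\Big\{z'\sum_{j\ge k}\psi_j(z)F_{s,j}'(y)+(z'-\chi(z'))\sum_{j<k}\psi_j(z)F_{s,j}'(y)\Big\}d\tau.$$

Jensen's inequality and a Gaussian tail bound give $\|z'-\chi(z')\|_{L^2}\le Ce^{-cT^2}$. This is at most $C\lambda_s^k$ when the constant in $T$ is large enough. Orthonormality, (8) and Minkowski's inequality now give, for every $y$,

$$\{E_x(p_l-p_0)^2\}^{1/2}\le C\beta\sqrt k\,\lambda_s^k\,g(y).$$

Therefore

$$\mathrm{KL}(P_l,P_0)\le\int\frac{E_x(p_l-p_0)^2}{q\,g(y)}\,dy\le C\beta^2k\lambda_s^{2k}\le Cc_*^2\varepsilon^2.$$

Finally, $\beta=c_*\lambda_r^{k\gamma}/k\ge c\,\varepsilon^\gamma/\ell$, as required.

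**Case $r>s$.** Here the outlier mechanism can reproduce the clean regression, and we adapt the matching argument of Diakonikolas et al. (2026). Put $V=1-s^2/r^2$ and $\mu_l(w)=\langle w,\theta^{(l)}\rangle/r$. A draw from $N(\mu_l(w),V)$ has conditional density $f_l$ given $x$. Thus $P_l$ is the $(x,y)$-marginal of a model in which

$$y\mid(x,w)\sim(1-q)N(\mu_l(w),V)+qQ_l(w,\cdot).$$

Let $Q_0(w,\cdot)=N(\mu_0(w),2V)$. For $|\mu_l-\mu_0|\le1$, the densities of $N(\mu_l,V)$ and $N(\mu_0,V)$ differ by at most $C|\mu_l-\mu_0|$ times the density of $Q_0$. Hence, for some $c'>0$,

$$Q_l=Q_0-\frac{1-q}q\{N(\mu_l,V)-N(\mu_0,V)\}$$

is a probability measure wherever $|\mu_l-\mu_0|\le c'$. At such $w$, the two mixtures coincide. Elsewhere put $Q_l=Q_0$.

The variable $\mu_l(w)-\mu_0(w)$ is centered Gaussian with variance at most $C\beta^2$. By data processing and convexity,

$$\mathrm{KL}(P_l,P_0)\le\frac1{2V}E\big[(\mu_l-\mu_0)^2\mathbf 1\{|\mu_l-\mu_0|>c'\}\big]\le C\beta^2e^{-c/\beta^2}.$$

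With $\beta=c_*/\sqrt\ell$ and $c_*$ small, this is at most $Cc_*^2\varepsilon^2$. ∎

## S6 Proofs of the Corollaries

For Corollary 1, the noise condition of Assumption 1 holds for every $\sigma>0$, with a suitable $c_0$. The estimator does not depend on $\sigma$. Taking $\sigma$ small makes $s$ as large as desired, and $\gamma\to1$ as $s\to\infty$. Theorems 1 and 2 then give the claims.

For Corollary 2, we have $\|\theta^*-\hat\theta\|\le\varrho:=\ell^4\varepsilon/(\hat t|\hat M|)$. On the event (14), the bound (9) gives $\varrho\le C\ell^7\varepsilon^\gamma$, which proves the first claim. In fixed dimension, the first inequality in (15) gives $\|\hat\theta-\theta_0\|=o_P(\varrho)$. Also $\hat t|\hat M|\le k\,\mathbb P_2|\psi(z)|=O_P(\ell)$, so $N^{-1/2}=o_P(\varrho)$. Hence $\|\tilde\theta-\hat\theta\|\le\varrho$ with probability tending to one. ∎
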